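# Computability of Agentic Systems with Similarity Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reference-Augmented Quest Decision Process (RQDP) is a finite-context hierarchical agent that can retrieve the latest response stored under a matching reference. It is known to be Turing complete when matching means equality. We ask what happens when matching means similarity, so that one write may overwrite infinitely many addresses. We keep the incrementing references of the original construction, let the agent choose which nodes are indexed for retrieval, and take matching to be reflexive and symmetric.

When matching depends only on the offset between two positions, there are exactly two cases: periodic matching gives the deterministic context-free languages, and every aperiodic matching is Turing complete. Turing completeness also holds for every cosine threshold in $(-1,1)$ on every injective embedding that is dense in a circle or sphere, even when two of any three positions match. These universal systems differ in efficiency. With a constant number of indexes, rotary embeddings with Diophantine frequencies simulate Turing machines with polynomial slowdown, whereas some aperiodic matchings need exponential time to recognize a repeated word.

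## 1 Introduction

An agent with a fixed context window depends on external memory, and its power depends on how that memory is addressed. Viriyasuthee (2026) makes this precise. His forward-only hierarchical agent, the Finite Quest Decision Process (FQDP), is equivalent to a deterministic pushdown automaton (DPDA). Adding retrieval over an infinite set of references gives the RQDP, which simulates any Turing machine (TM). The RQDP is motivated by retrieval-augmented generation (Lewis et al., 2020) and is introduced with a general matching operator. Its universality proof, however, uses equality.

The other universality results that we know of also have a way to single out one stored item. Schuurmans (2023) uses a dictionary. He and Wu (2026) retrieve the latest record whose clock reading matches exactly. Hard attention selects the best score (Pérez et al., 2021). Zubić et al. (2026) show that finite-state tools add nothing to a finite-state controller while a tape makes it universal, and they leave other infinite-state tools unclassified.

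Our question is *which matching operators make the RQDP Turing complete*.

Suppose that references are unit vectors, that two of them match when their cosine is at least $\theta$, and that retrieval returns the latest match. An exact match is then hidden by any later approximate one. By compactness, only finitely many references can be pairwise unmatched. For $\theta\le-1/2$, two of any three references match. Since finitely many references add no power, one might expect such an agent to be context-free.

We show that it can still be Turing complete, because information survives in the parts of old writes that newer writes have not covered. We classify all reflexive, symmetric operators that depend only on relative position, and then study the cost of the simulation. Table 1 lists the results.

| Matching | Power with one index | Time to accept $ww$, $\lvert w\rvert=n$ |
|---|---|---|
| Relative, periodic | Deterministic context-free | n/a |
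| Relative, aperiodic | Turing complete | Depends on the matching |
| Cosine threshold, injective dense embedding | Turing complete | No general bound claimed |
| Rotary, Diophantine frequencies | Turing complete | $n^{O(1)}$ |
| Random (almost surely) | Turing complete | $2^{\Omega(\sqrt n)}$ |
| All offsets except $\pm1$ | Turing complete | $2^{\Omega(n)}$ |

*Table 1: Results for the model of Definition 1. The upper bound in the last column uses a constant number of indexes. The lower bounds hold for any fixed number.*

## 2 Similarity Quest Decision Processes

### 2.1 Definitions and Mechanics

We first recall the RQDP. Its rollout is a rooted tree with a bounded number of children per node. Each node has a goal from a finite set $\mathcal G$, a response from a finite set $\mathcal R$, and a reference. A deterministic agent function sees the goals and responses of the focus node and of its at most $C$ neighbors. It does not see references. There are five actions:

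1. ***Discover input*** adds a child holding the next input symbol, or an end marker.
2. ***Discover sub-quest*** writes a parent mark in the focus node, adds a child, and moves there.
3. ***Complete*** writes a response in the focus node and moves to its parent.
4. ***Retrieve*** adds a child and copies into it the response of the most recently updated node whose reference matches the child's. If there is none, the response is $\varepsilon$.
5. ***Stop*** is allowed only at the root. The final context determines acceptance.

A child with goal $g$ of a node with reference $\xi$ receives the reference $\tau(\xi,g)$. An *update* is a response written by the agent, that is, a completion or a parent mark. A retrieved copy is not an update.

**Definition 1.** A ***similarity*** is a reflexive, symmetric relation $\sim$ on $\mathbb N=\{0,1,\dots\}$. A ***Similarity Quest Decision Process*** (SQDP) with $k\ge1$ indexes is an RQDP with the following reference mechanism.

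- A reference is a pair $(p,i)$ of a *position* $p\in\mathbb N$ and an *index* $i\in\{0,\dots,k\}$. The root has reference $(0,0)$.
- Each goal $g$ specifies a *step* $s(g)\in\{0,1\}$ and an index $i(g)$, and $\tau((p,i),g)=(p+s(g),i(g))$.
- The references $(p,i)$ and $(p',i')$ match if and only if $i=i'\ne0$ and $p\sim p'$.

The similarity is ***relative*** if there is an *offset set* $A\subseteq\mathbb Z$, with $0\in A=-A$, such that $p\sim p'$ exactly when $p-p'\in A$. It is ***periodic*** if $A+d=A$ for some $d\ge1$.

Positions advance as in the original TM simulation. Index $0$ means that a node is left unindexed. Theorem 3(b) shows why this option is needed.

We view each nonzero index as a row of ***cells***. The *color* of cell $u$ is the response that a retrieval at position $u$ would return. An update at position $v$ recolors every cell of
$$N(v)=\{u:u\sim v\}.$$
Writes also overlap in the sparse distributed memory of Kanerva (1988), but there they accumulate. Here the last write wins.

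We describe agents as ***stack programs***. A stack program has a deterministic finite control and a stack of *frames*, of which it sees the top one. A frame holds a symbol from a finite alphabet and a step in $\{0,1\}$. The bottom frame has step $0$ and is never popped. The current position is the sum of the steps. An instruction does one of the following:

- read an input symbol;
- push a frame, pop a frame, or rewrite the top symbol;
- read a color or write a color, at the current position on a chosen index;
- halt with a verdict.

To *move right* is to push a frame of step $1$, and to *move left* is to pop one.

**Lemma 2.** *Every stack program is simulated by an SQDP agent with $C=3$ that does not depend on $\sim$. A halting run of $T$ instructions takes $O(T)$ actions.*

The proof, in Appendix A, uses the replica nodes of Viriyasuthee (2026).

### 2.2 Context-Free Cases

Retrieval can fail to add power for two different reasons.

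**Theorem 3.** *Let $\sim$ be relative with offset set $A$. In each of the following cases, the accepted languages are exactly the deterministic context-free languages.*

*(a) The set $A$ is periodic.*

*(b) The set $A$ contains an integer $a\ge2$, and the model is restricted so that $k=1$ and every node, including the root, has index $1$.*

*Proof Sketch.* In case (a), the memory has finitely many states. In case (b), the updates made while moving through the tree hide all distant writes. A DPDA can answer the retrievals in both cases. Appendix A gives the full proof. ∎

We next show that an agent that chooses what to index can work with very coarse matching.

## 3 Computability of SQDP

### 3.1 Turing Completeness

**Definition 4.** For $u\in N(c)$, a ***witness*** for $u$ at $c$ is a position $v>c$ with $v\sim u$ and $v\not\sim c$. Let $w_c(u)$ be the least witness, or $\infty$ if there is none. In particular, $w_c(c)=\infty$. A similarity is ***rich*** if, for every $c$,

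1. $w_c(u)<\infty$ for every $u\in N(c)\setminus\{c\}$, and
2. for every $L$, some $u>c$ in $N(c)$ has $w_c(u)>L$.

**Theorem 5.** *For every TM there is an SQDP agent with one index and $C=3$ that simulates it under every rich similarity.*

*Proof Sketch.* A stack and a counter suffice to simulate a TM. We represent the counter by the first cell of a special color. Writing this color at $c$ also colors earlier cells, which must then be erased without erasing $c$. A write at a witness does this.

By symmetry, the cells missed by the write at $c$ are exactly the positions at which it is safe to write. Erasing destroys this information, so the agent first copies a stretch of it onto the stack and then erases while popping. If unwanted cells remain, it tries again with a longer stretch. The agent has no spare counter with which to measure the stretch. It instead writes a second color at a surviving cell to the right of $c$, and the first witness of that cell necessarily lies beyond the previous stretch. Appendix B gives the full proof. ∎

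**Corollary 6.** *The agent of Theorem 5 works under both of the following similarities.*

*(a) Positions $p,p'$ match when $\langle\varphi(p),\varphi(p')\rangle\ge\theta$. Here $-1<\theta<1$, and $\varphi$ is any injective map from $\mathbb N$ onto a dense subset of the unit sphere of $\mathbb R^D$, $D\ge2$.*

*(b) Each pair of distinct positions matches independently with probability $1/2$. Here the conclusion holds almost surely.*

Part (a) applies already to an irrational rotation of the circle. With $\theta$ close to $-1$, each write then overwrites all but an arbitrarily small fraction of the cells.

### 3.2 Relative Similarities

Equality and sliding windows are not rich. For relative similarities, however, the only obstruction to universality is periodicity.

**Theorem 7.** *Let $\sim$ be relative with offset set $A$, and let $k\ge1$. If $A$ is periodic, SQDPs with $k$ indexes accept exactly the deterministic context-free languages. Otherwise they accept exactly the languages that are recursively enumerable with oracle $A$. In particular, every aperiodic relative similarity is Turing complete with one index and $C=3$.*

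*Proof Sketch.* Consider the finite patterns of $A$ centered at $0$. If one of them occurs nowhere else, the agent can locate its last write by scanning for that pattern. If all of them recur, aperiodicity implies richness. Appendix C gives the full proof. ∎

These simulations keep part of the tape in a unary counter, so they are slow. We now ask when this can be avoided.

## 4 Complexity Analysis

The ***rotary similarity*** with frequencies $\alpha\in\mathbb R^d$ and threshold $\theta\in(-1,1)$ has the offset set
$$A=\Big\{t\in\mathbb Z:\ \frac1d\sum_{j=1}^d\cos(2\pi t\alpha_j)\ge\theta\Big\}.$$
This is a cosine threshold on rotary position embeddings (Su et al., 2024). Write $\|\cdot\|$ for the sup-norm distance to the integer lattice. The vector $\alpha$ is ***Diophantine*** if there are $\gamma,\sigma>0$ with $\|h\cdot\alpha\|\ge\gamma|h|^{-\sigma}$ for all nonzero $h\in\mathbb Z^d$. Almost every $\alpha$ has this property.

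**Theorem 8.** *There is an absolute constant $k$ such that every TM has an SQDP agent, with $k$ indexes and $C=3$, that simulates it under every rotary similarity with Diophantine frequencies. A halting run of $T$ steps on an input of length $n$ takes at most $P(n+T)$ actions, for a polynomial $P$. The polynomial depends on $d,\alpha,\theta$, but the agent does not.*

The proof, in Appendix D, stores a second stack in overlapping writes, in the manner of shingled magnetic recording (Wood et al., 2009). The pattern behind this is also necessary for efficiency.

A ***ladder*** of length $m$ is a sequence $(u_1,v_1),\dots,(u_m,v_m)$ with $u_j\sim v_j$ for all $j$ and $u_i\not\sim v_j$ for all $i<j$. Let $\lambda(T)$ be the greatest length of a ladder whose positions are at most $T$.

**Theorem 9.** *Fix a similarity and an SQDP agent, with any number of indexes, that accepts exactly $\{ww:w\in\{0,1\}^*\}$. If it accepts every $ww$ with $|w|=n$ within $T=T(n)\ge2$ actions, then $\lambda(T)\log T=\Omega(n)$.*

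**Corollary 10.** *For $A=\mathbb Z\setminus\{-1,1\}$, every such agent has $T=2^{\Omega(n)}$. For the random similarity of Corollary 6(b), almost surely every such agent has $T=2^{\Omega(\sqrt n)}$.*

Appendix E proves both statements. Both similarities in Corollary 10 are Turing complete, so the computability class of a retrieval mechanism does not determine its efficiency.

## 5 Conclusion

For incrementing references with selective indexing, we have shown that:

1. a relative similarity is either deterministic context-free or Turing complete, according to whether it is periodic;
2. one agent works for all nontrivial cosine thresholds on injective dense embeddings; and
3. Diophantine rotary matching permits polynomial slowdown with a constant number of indexes, while some other universal matchings do not.

All our matching tests are noiseless, and references have unbounded precision. We leave open the classification of asymmetric relative matchings, and whether Theorem 8 holds with a single index.

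## 6 Declaration of LM Usage

This paper was written by a language model. Its proofs have not been refereed or machine-checked.

## Appendix A: Computability of Stack Programs and the Context-Free Cases

*Proof of Lemma 2.* A *control node* has index $0$. Its goal records the program state, the top frame, and a type, which is either *frame* or *replica*. A frame node has the step of its frame, and a replica has step $0$. At a control node without children, the agent executes the next instruction as follows.

- **Read an input symbol or a color.** Create an input child, or a retrieve child with step $0$ and the chosen index. Then discover a replica holding the new state.
- **Write a color.** Discover a sub-quest with step $0$ and the chosen index, whose goal names the color. It completes at once with that color. Then discover a replica holding the new state.
- **Rewrite.** Discover a replica holding the new state and symbol.
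- **Push.** Discover a frame node. When it completes with a state, discover a replica holding that state and the old top frame.
- **Pop.** Complete with the new state. A node whose replica child has completed completes with the same response.
- **Halt.** Pass the verdict up through all ancestors, and stop at the root.

Whenever an instruction begins, the frame nodes on the path from the root correspond to the frames of the program. The two positions therefore agree. The only updates on nonzero indexes are the intended writes, so the colors agree too.

Each node has at most two children, which gives $C=3$. Each instruction creates at most two nodes, and each node completes at most once. This gives the time bound. ∎

*Proof of Theorem 3.* A DPDA is a stack program that never retrieves, so every deterministic context-free language is accepted in both cases.

For the converse, we follow the original simulation of an FQDP. A DPDA keeps the context of the focus in its control and the contexts of the ancestors on its stack. The end marker is harmless, because deterministic context-free languages are closed under right quotient by regular sets (Ginsburg and Greibach, 1966). It remains to answer retrievals.

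(a) If $A+d=A$, matching depends only on positions modulo $d$. The control stores the current position modulo $d$, and one color for each residue and index.

(b) We attach two lists to each node $x$ on the current path. Write $p_x$ for its position. Each entry gives the position and color of an update, and the newest entry comes first.

- The *own list* contains, for each position in $[p_x,p_x+2a]$, the latest update made there since $x$ was entered, if any.
- The *inherited list* is the parent's merged list at the moment $x$ was entered, restricted to positions at least $p_x-a$.

The *merged list* is the own list followed by the inherited entries at other positions. With positions stored relative to $p_x$, there are finitely many possible lists.

The DPDA maintains the lists of the focus. When a child completes, its own list, including the completion, is placed in front of the parent's own list. Superseded and out-of-range entries are removed. This is correct because every update in the child's subtree occurs at or above the child's position.

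Consider a retrieval at position $u$, issued from a focus at position $p\in\{u-1,u\}$. Suppose that it returns an update $e$ made at position $v$. We claim that $e$ is in the merged list of the focus.

First, $v\le u+a$. Otherwise the focus would have completed a node at $u+a$ on its way back to $p$, and that would be a later match.

Next, let $x$ be the deepest node of the current path that had been entered when $e$ occurred. Then $p_x\le v$. We also have $p_x\ge u-a$. This is trivial if $u<a$. Otherwise the focus has a proper ancestor at position $u-a$, since $u-a<p$. The parent mark of that ancestor is a match, so $e$ is no older than the mark, and $x$ is that ancestor or a descendant of it.

It follows that $p_x\le v\le p_x+2a$. As $e$ is the latest update at $v$, it enters the own list of $x$ and is never superseded. It is inherited all the way to the focus, because $v\ge u-a\ge p-a$. This proves the claim.

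The merged list consists of actual updates in their true order. Its first matching entry is therefore the correct answer, and the answer is $\varepsilon$ if it has none. ∎

## Appendix B: Computability of Rich Similarities

We use one index and three colors $\star,\bullet,\circ$. Frames of step $0$ are kept below all frames of step $1$, where they form an *ordinary stack*. The program recognizes position $0$ by the step of its top frame.

A ***marker*** with offset $n_0\ge1$ is a pair of subroutines that leave the ordinary stack unchanged and behave as follows.

- **Drop** is called at a position $c\ge n_0$ when no cell is $\star$. It ends at position $0$, with every $\star$ cell in $N(c)$.
- **Find** is called at position $0$ after such a Drop, with no writes in between. It ends at $c$ without writing.

**Lemma 11.** *Given a marker, a stack program can simulate any TM. If the similarity is relative with offset set $A$, it can also simulate any TM with oracle $A$.*

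*Proof.* We represent a counter value $n$ by a Drop at $c=n_0+n$. Each frame at position $p$ records $\min(p,n_0+1)$, so the program can recognize position $n_0$.

To operate on the counter, the program calls Find, which also reveals whether $n=0$. It writes $\circ$, which removes every $\star$. It then moves by $+1$, $-1$ or $0$, and calls Drop.

The simulation of a TM by a stack and a counter is classical (Minsky, 1967). The input is first read onto the ordinary stack. The stack holds the tape to the left of the head. The counter holds the rest as a base-$B$ number, with the blank as digit $0$ and the scanned symbol as the lowest digit. To multiply or divide by $B$, the program empties the counter onto the stack in unary, above a separator, and counts it back.

For the oracle, we may assume that a query $n\ge0$ is written in unary just left of the head, that the tape is blank from the head onward, and that asking erases the query. The counter is then zero, and the program transfers $n$ into it.

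The program notes the color $z$ of cell $n_0$, returns to $0$, and calls Find. It writes a color $z'\in\{\circ,\bullet\}\setminus\{z\}$ at $n_0+n$, and moves left to $n_0$. That cell has color $z'$ if and only if $n\in A$. No $\star$ remains, so a Drop at $n_0$ resets the counter. ∎

**Lemma 12.** *There is one pair of subroutines that is a marker with offset $1$ for every rich similarity.*

*Proof.* Find moves right to the first $\star$ cell. Drop, called at $c$, writes $\star$ at $c$ and then repeats the following round.

1. **Test.** Move left, looking for a $\star$ cell below $c$. If cell $0$ has been read and none was found, finish. Otherwise move right to the next $\star$ cell, and flag its frame.
2. **Set a target.** Move right to the next $\star$ cell $u$, and write $\bullet$. Move left to the flagged frame, and write $\star$.
3. **Record.** Move right to the first $\bullet$ cell, at a position $L'$. In each new frame, record whether its cell is $\star$.
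4. **Erase.** Move left to the flagged frame. Before popping a frame whose cell was recorded as not $\star$, write $\circ$.

For $L\ge c$, let
$$Z(L)=\{x\in N(c):w_c(x)>L\}.$$
This set always contains $c$. We show that each round begins at position $c$, with the following invariant holding for some $L\ge c$:

> The $\star$ cells are exactly $Z(L)$, and no cell of $(c,L]$ is $\bullet$.

For the first round, take $L=c$. Then $Z(c)=N(c)$ and the interval is empty. Cells of color $\bullet$ left by earlier calls are allowed.

Assume the invariant, and suppose that step 1 does not finish. It stops at the nearest $\star$ cell below $c$, so the frame it then flags is at $c$.

In step 2, the cell $u>c$ exists by condition 2 of richness. Since $u\in Z(L)$, condition 1 gives
$$L<w_c(u)<\infty.$$
After the two writes, the $\star$ cells are exactly $N(c)$. The cells of $N(u)\setminus N(c)$ are $\bullet$, and cells outside $N(u)\cup N(c)$ are unchanged. The least element of $N(u)\setminus N(c)$ above $c$ is $w_c(u)$. Hence $(c,L]$ still contains no $\bullet$, while cell $w_c(u)$ is $\bullet$. Step 3 therefore stops, and
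$$L<L'\le w_c(u).$$

Step 4 writes $\circ$ at exactly those $v\in(c,L']$ with $v\not\sim c$. By symmetry, a cell $x\in N(c)$ survives these writes exactly when it has no witness in $(c,L']$. The $\star$ cells are now $Z(L')$.

The only $\bullet$ cell of $(c,L']$ was $L'$. It was recorded as not $\star$, so step 4 writes at $L'$, and reflexivity makes that cell $\circ$. The invariant thus holds with $L'$ in place of $L$.

The value of $L$ increases in every round. The finitely many cells $x<c$ of $N(c)$ all have $w_c(x)<\infty$, so step 1 eventually finishes. At that point $c$ is the least $\star$ cell, and all $\star$ cells lie in $N(c)$. ∎

Lemmas 2, 11 and 12 together prove Theorem 5.

*Proof of Corollary 6.* We verify richness.

(a) Every nonempty open subset of the sphere contains $\varphi(v)$ for infinitely many $v$.

For condition 1, let $x=\varphi(u)$ and $y=\varphi(c)$, which are distinct. On a great circle through both, the inequalities $\langle z,x\rangle\ge\theta$ and $\langle z,y\rangle\ge\theta$ define two closed arcs. These have different centers and the same length in $(0,2\pi)$, so the interior of the first is not contained in the second. Thus the open set
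$$\{z:\langle z,x\rangle>\theta>\langle z,y\rangle\}$$
is nonempty, and it supplies a witness.

For condition 2, fix $c$ and $L$. The finitely many $v\in(c,L]$ with $v\not\sim c$ satisfy $\langle\varphi(v),\varphi(c)\rangle<\theta$. Any $u>c$ with $\varphi(u)$ close enough to $\varphi(c)$ matches $c$ and matches none of these $v$. Hence $w_c(u)>L$.

(b) For fixed $u\ne c$, each $v>\max(u,c)$ independently satisfies $v\sim u$ and $v\not\sim c$ with probability $1/4$. For fixed $L\ge c$, each $u>L$ independently matches $c$ and no element of $(c,L]$ with probability $2^{-(L-c+1)}$. Each of the countably many requirements of richness therefore holds almost surely. ∎

## Appendix C: Computability of Relative Similarities

**Lemma 13.** *Every aperiodic relative similarity has a marker.*

*Proof.* For $L\ge1$, call $d\ge1$ an *$L$-return* if
$$t\in A\iff t+d\in A\qquad\text{for all }|t|\le L.$$

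**Case 1: some $L$ has no $L$-return.** The pattern of $A$ on $[-L,L]$ then occurs at no positive shift. Since $A=-A$, it occurs at no negative shift either.

Take $n_0=L$. Drop writes $\star$ at $c$ and returns to $0$, so the $\star$ cells are exactly $(c+A)\cap\mathbb N$. Find moves right and remembers which of the last $2L+1$ cells were $\star$. These cells show the pattern only when the current position is $c+L$. They do show it there, because $c\ge L$. Find then moves left $L$ times.

**Case 2: every $L$ has an $L$-return.** Let $d_L$ be the least one. The sequence $d_L$ is nondecreasing. If it were bounded, its eventual value would be a period of $A$. Hence $d_L\to\infty$. We show that the similarity is rich, so that Lemma 12 applies.

For condition 2, put $u=c+d_L$. Since $0\in A$, we have $d_L\in A$, so $u\sim c$. For $0<t\le L$,
$$c+t\sim u\iff d_L-t\in A\iff -t\in A\iff c+t\sim c.$$
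Therefore $w_c(u)>c+L$.

For condition 1, suppose that $u=c+e$, with $e\ne0$, has no witness. Then $t-e\in A$ implies $t\in A$ for every $t>0$. Along each residue class modulo $|e|$, the indicator of $A$ is thus eventually monotone, and hence eventually constant. So there is a $t_0$ such that $t\in A\iff t+|e|\in A$ for all $t\ge t_0$.

Now let $t$ be any integer. Choose $L\ge|t|+|e|$ so large that $t+d_L\ge t_0$. Then
$$t\in A\iff t+d_L\in A\iff t+|e|+d_L\in A\iff t+|e|\in A.$$
This makes $A$ periodic, a contradiction. ∎

*Proof of Theorem 7.* The periodic case is Theorem 3(a). In the aperiodic case, Lemmas 2, 11 and 13 simulate every TM with oracle $A$ using one index. Conversely, a TM with oracle $A$ can store the rollout of any agent and decide every match. ∎

## Appendix D: Analysis of Rotary Similarities

Fix $d$, $\theta$ and a Diophantine $\alpha$. Constants and polynomials in this appendix may depend on them. On the torus $\mathbb R^d/\mathbb Z^d$, let $\kappa(x)=\frac1d\sum_j\cos2\pi x_j$ and $x^*=(\frac12,\dots,\frac12)$. Since $\kappa(0)=1$ and $\kappa(x^*)=-1$, we can fix $r>0$ such that $\kappa\ge\theta$ within distance $r$ of $0$, and $\kappa<\theta$ within distance $2r$ of $x^*$.

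The first lemma is a standard exponential-sum estimate.

**Lemma 14.** *There is a constant $K$ such that, for every integer $q\ge1$ and every point $x$, any $J(q)=\lceil Kq^\sigma\rceil$ consecutive integers include a $j$ with $\|jq\alpha-x\|<r$.*

*Proof.* Take a continuous function $f_0\ge0$ of mean $3$ that vanishes outside the open $r$-ball around $0$. Choose a real trigonometric polynomial $f$ within $1$ of $f_0-1$ everywhere. Then $f\le0$ outside the ball, and $f$ has mean at least $1$. Summing geometric series over $J$ consecutive integers gives
$$\sum_j f(jq\alpha-x)\ \ge\ J-\sum_{h\ne0}\frac{|\hat f(h)|}{2\|qh\cdot\alpha\|}\ \ge\ J-K'q^\sigma,$$
where $K'$ does not depend on $q$ or $x$. For $K=K'+1$ and $J=J(q)$ the sum is positive, so some $jq\alpha-x$ lies in the ball. ∎

**Lemma 15.** *(a) For every $\ell\ge1$, there is an $s$ with $0\le s\le\mathrm{poly}(\ell)$, $s\in A$ and $s-\ell\notin A$. In particular, $A$ is aperiodic.*

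*(b) For every $m\ge1$, there are $t\ge0$ and $q\ge1$ with $t+mq\le\mathrm{poly}(m)$, such that $t\in A$ and $t+q,\dots,t+mq\notin A$.*

*Proof.* (a) By Lemma 14, some $j_1\in[1,J(\ell)]$ has $j_1\ell\notin A$. The least $j_2>j_1$ with $j_2\ell\in A$ is at most $2J(\ell)$, by the same lemma. Take $s=j_2\ell$.

(b) Dirichlet's theorem states that, for every integer $Q\ge1$, some $q\in[1,Q^d]$ has $\|q\alpha\|\le1/Q$. Apply it with $Q=\lceil m/r\rceil$. By Lemma 14, choose $j_1\in[1,J(q)]$ with $\|j_1q\alpha-x^*\|<r$.

For $j_1\le j\le j_1+m$, the point $jq\alpha$ is within $2r$ of $x^*$, so $jq\notin A$. Let $j_0$ be the largest $j<j_1$ with $jq\in A$. Since $0\in A$, we have $j_0\ge0$. Take $t=j_0q$. ∎

*Proof of Theorem 8.* We use one index for each of a fixed number of counters, two scratch indexes $X$ and $Y$, and one data index. The scratch indexes contain no $\star$ between operations. As before, the frames of step $0$ form an ordinary stack.

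**Counters.** A counter has value $c\ge0$ when the least $\star$ cell of its index is $c$ and all its $\star$ cells lie in $N(c)$. To set this value, the program starts at position $c$, with no $\star$ on the counter's index, and proceeds as follows.

1. Write $\star$ on the counter's index and on $X$.
2. Move left through $u=c-1,\dots,0$. At each $u$:
   - write $\star$ on $Y$;
   - move right to the first $v\ge u$ that is $\star$ on $Y$ but not on $X$;
   - write $\circ$ on the counter's index;
   - return to $u$, and write $\circ$ on $Y$.
3. Move right to the first $\star$ on the counter's index, write $\circ$ on $X$, and return to $0$.

The frames pushed in step 2 carry a distinct symbol, which lets the program return to $u$.

The search in step 2 finds the first $v\ge u$ with $v\sim u$ and $v\not\sim c$. By Lemma 15(a) with $\ell=c-u$, the position $u+s$ qualifies. The search therefore takes $\mathrm{poly}(c)$ moves. The write at $v$ erases cell $u$ and spares cell $c$. Thus step 3 stops at $c$ and clears $X$, and the whole routine takes polynomial time.

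To change a counter, the program moves to its first $\star$, writes $\circ$, moves one step, and runs the routine. A zero test reads cell $0$. Consequently, copying, adding, multiplying and comparing counters take time polynomial in their values, using a fixed number of auxiliary counters.

The program can also move to the position held by a counter, and read or write the data index there. To test whether a counter value $c$ lies in $A$, it writes $\star$ on $X$ at $0$, reads $X$ at $c$, and then writes $\circ$ on $X$ at $0$.

**A second stack.** For a capacity $m$, the program tries pairs $(t,q)$ in order of increasing $t+mq$, until it finds one with $t\in A$ and $t+q,\dots,t+mq\notin A$. By Lemma 15(b), this takes $\mathrm{poly}(m)$ time. A counter holds the height of the stack. The $j$-th symbol is written on the data index at position $t+jq$, and is read at position $jq$.

The write colors cell $jq$, because $t\in A$. While that symbol remains on the stack, all later data writes occur at positions $t+j'q$ with $j<j'\le m$. They miss cell $jq$, because $t+(j'-j)q\notin A$. Every read is therefore correct.

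When a push would exceed the capacity, the program moves the contents onto the ordinary stack, above a separator. It doubles $m$, finds a new pair $(t,q)$, and moves the contents back.

Two stacks simulate $T$ steps of a TM on an input of length $n$ with $O(n+T)$ stack operations. Throughout the run $m=O(n+T)$, so all counter values and all operation costs are polynomial in $n+T$. The number of counters does not depend on the TM, and the program makes no use of $d$, $\alpha$ or $\theta$. Lemma 2 completes the proof. ∎

## Appendix E: Analysis of Ladders

*Proof of Theorem 9.* We first count the colorings of cells $0,\dots,T$ that writes at positions at most $T$ can produce on one index. Keep only the writes that are the latest match of at least one of these cells. List their positions chronologically as $v_1,\dots,v_m$, and choose such a cell $u_j$ for each.

The pairs $(u_j,v_j)$ form a ladder, so $m\le\lambda(T)$. Replaying just these writes gives the same coloring. Hence there are at most
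$$\big(|\mathcal R|(T+1)+1\big)^{\lambda(T)}$$
colorings per index.

Now simulate the agent by a pushdown automaton. Its stack holds the contexts of the ancestors. Its control holds the context of the focus, the position, the $k$ colorings and the number of input symbols read. It rejects if a position exceeds $T$ or if the input length is not $2n$. This automaton accepts exactly
$$S_n=\{ww:|w|=n\}.$$

It has $n\,T^{O(\lambda(T))}$ states and a fixed stack alphabet, and each move changes the stack height by at most one. The conversions from a pushdown automaton to a grammar, and then to Chomsky normal form, increase size only polynomially (Hopcroft et al., 2001). So $S_n$ has a grammar in Chomsky normal form with $V\le n^{O(1)}T^{O(\lambda(T))}$ nonterminals.

An exponential lower bound on such grammars is due to Filmus (2011), following Ellul et al. (2005). We include the short argument. In a parse tree of $ww$, descend into the child with the longer yield until the yield first has length $\ell\le n$. Then $\ell>n/2$. Assign to $ww$ the triple consisting of this node's nonterminal, the starting position of its yield, and $\ell$.

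If two words have the same triple, substituting one yield for the other gives a word of $S_n$. Every letter of the yield has its partner, at distance $n$, outside the yield. The two yields must therefore be equal. A triple thus fixes $\ell$ letters of $w$, and is assigned to at most $2^{n/2}$ words.

There are at most $2n^2V$ triples, so $V\ge2^{n/2}/(2n^2)$. Taking logarithms gives $\lambda(T)\log T=\Omega(n)$. ∎

*Proof of Corollary 10.* In a ladder, for $i<j$, we have $u_i\sim v_i$, $u_j\sim v_j$ and $u_i\not\sim v_j$. So the $u_j$ are distinct, and the $v_j$ are distinct.

For $A=\mathbb Z\setminus\{-1,1\}$, the position $u_1$ fails to match at most two positions. Hence $\lambda(T)\le3$, and Theorem 9 gives $\log T=\Omega(n)$.

For the random similarity, a ladder of length $m$ requires at least $m(m-1)/4$ distinct unordered pairs to be unmatched. The probability that such a ladder exists within $[0,T]$ is therefore at most
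$$(T+1)^{2m}\,2^{-m(m-1)/4}.$$
For $m=1+\lceil12\log_2(T+1)\rceil$, this is at most $(T+1)^{-m}$, which is summable over $T$. By the Borel–Cantelli lemma, $\lambda(T)=O(\log T)$ almost surely. Theorem 9 then gives $\log^2T=\Omega(n)$. ∎
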